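# A Short Proof of the Average Error Bound for Compressed Fisher Linear Discriminant Analysis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit the bound of Durrant and Kabán on the estimated misclassification error of Fisher's Linear Discriminant (FLD), averaged over a Gaussian random projection of the data. We prove it, with the same hypotheses and constants, from the scalar inequality $(q-a)(b-q)\geqslant 0$ for $q\in[a,b]$ and one application of Jensen's inequality.

The simplification comes from moving the effect of the projection out of the covariance matrices and into a single vector. No eigenvalue of a projected matrix is then needed. The argument also closes a gap in the original averaging step.

**Categories and Subject Descriptors:** I.5.1 [Pattern Recognition]: Models—Statistical

**General Terms:** Theory

**Keywords:** Random Projection, Linear Discriminant Analysis, Covariance Misspecification, Kantorovich Inequality

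## 1. INTRODUCTION

A classifier trained on randomly projected data can lose accuracy because the projection brings the classes closer together, and also because its model of their shape is wrong. For FLD, Durrant and Kabán [6, Theorem 4.8] captured both effects in one closed-form bound, which decays exponentially with the projection dimension. This paper gives a short, self-contained proof of that theorem.

Several studies bear on the result. In [1] Bickel and Levina use the Kantorovich inequality to control the cost of a misspecified covariance in the data space. In [6] Durrant and Kabán carry this control into the projected space by comparing the spectra of the projected and original covariances, and those comparisons make up most of their proof. They give further bounds for projected FLD in [7, 8]; see also Durrant's thesis [5]. In [10] Kabán and Durrant, and in [9] Kabán, remove the dependence on the ambient dimension under additional conditions on the data. Cannings surveys the area in [2]. We know of no earlier proof of this theorem simpler than that of [6], which is our point of comparison, although we have not checked the full texts of [5, 7, 8, 9, 10].

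Our starting observation is that projected FLD has the same normal vector as *unprojected* FLD with a different mean difference, and that the old and new mean differences have the same projection. The covariances can therefore stay in the data space throughout.

The individual ingredients are classical. The observation above is the Galerkin condition of numerical linear algebra [12, Chapter 5]. Our matrix inequality is the additive form of the Kantorovich inequality, due to Diaz and Metcalf [4] and Rennie [11]. Exchanging a random subspace for a random vector is familiar from Dasgupta and Gupta [3], and Tropp [13] develops the comparison of uniform and Gaussian projections through Jensen's inequality. Our contribution is to combine these so that the spectral comparisons become unnecessary. We prove what we need of each.

Sections 2 and 3 fix the setting. Section 4 gives the proof, its consequences and a comparison with the original.

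## 2. THE CLASSIFICATION PROBLEM

There are two classes $y\in\{0,1\}$ with priors $\pi_y$ and distributions $\mathcal N(\mu_y,\Sigma)$ on $\mathbb R^d$. A training set, which we hold fixed, supplies estimated means $\hat\mu_0,\hat\mu_1$ and a model covariance $\hat\Sigma$. As in [6], the model priors are equal and $\Sigma,\hat\Sigma$ are symmetric positive definite. No relation between the two matrices is assumed. We write

$$\Delta=\hat\mu_1-\hat\mu_0$$

and suppose $\Delta\neq0$, since otherwise the bound to be proved is the trivial bound 1.

For $1\leqslant k\leqslant d$, let $R$ be a $k\times d$ matrix with i.i.d. $\mathcal N(0,1/d)$ entries, independent of the data. Almost surely $R$ has rank $k$ and $R\Delta\ne0$, and we work on this event. Let $P$ be the orthogonal projector of $\mathbb R^d$ onto the row space of $R$.

## 3. FISHER'S LINEAR DISCRIMINANT AFTER PROJECTION

In the projected space FLD uses the means $R\hat\mu_y$ and the covariance $R\hat\Sigma R^T$. Its decision on a query point $\mathbf x_q$ is

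$$\hat h(R\mathbf x_q)=\mathbf 1\left\{\mathbf w^T\Big(\mathbf x_q-\frac{\hat\mu_0+\hat\mu_1}{2}\Big)>0\right\},\qquad \mathbf w=R^T(R\hat\Sigma R^T)^{-1}R\Delta. \tag{3.1}$$

The *estimated error* of [6, eq. (4.11)] is the Chernoff bound on the misclassification probability, with the true means replaced by their estimates. Substituting the projected parameters $R\hat\mu_y$, $R\hat\Sigma R^T$ and $R\Sigma R^T$ into that expression gives

$$\hat B_R=e^{-J_R/8},\qquad J_R=\frac{(\mathbf w^T\Delta)^2}{\mathbf w^T\Sigma\mathbf w}. \tag{3.2}$$

The theorem concerns the average of $\hat B_R$ over $R$. The error from estimating the means is a separate term in [6] and is not part of the theorem.

## 4. RESULTS

### 4.1 Roadmap

Lemma 4.1 records that $\hat B_R$ dominates the corresponding probability, so the theorem holds whether "estimated error" means the expression (3.2) or the probability itself. The proof proper consists of lemma 4.2 and two steps: a lower bound on $J_R$ for fixed $R$, and an average over $R$.

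### 4.2 Preliminaries: The estimated error as a probability

The following standard fact is proved in the appendix. Here $\Phi$ is the standard normal distribution function.

**Lemma 4.1.** *Fix $R$, and let a query of class $y$ have distribution $\mathcal N(\hat\mu_y,\Sigma)$. Then*

$$\Pr\nolimits_{\mathbf x_q}[\hat h(R\mathbf x_q)\ne y]=\Phi(-\sqrt{J_R}/2)\leqslant\hat B_R.$$

*The upper bound $\hat B_R$ also holds for sub-Gaussian queries, meaning that $\mathrm E\,e^{\mathbf v^T(\mathbf x_q-\hat\mu_y)}\leqslant e^{\mathbf v^T\Sigma\mathbf v/2}$ for all $\mathbf v\in\mathbb R^d$.*

### 4.3 A tool from matrix analysis

**Lemma 4.2** (cf. [4, 11])**.** *Let $a$ and $b$ be the smallest and largest eigenvalues of $Q=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}$. For any $\mathbf w\in\mathbb R^d$ and $\mathbf u=\hat\Sigma\mathbf w$,*

$$(a+b)\,\mathbf w^T\mathbf u\ \geqslant\ ab\,\mathbf w^T\Sigma\mathbf w+\frac{\|\mathbf u\|^2}{\lambda_{\max}(\Sigma)}.$$

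*Proof.* Each eigenvalue $q$ of $Q$ satisfies $(q-a)(b-q)\geqslant0$, that is, $(a+b)q\geqslant ab+q^2$. Since $Q$ is symmetric, it follows that for all $\mathbf v$

$$(a+b)\,\mathbf v^TQ\mathbf v\geqslant ab\|\mathbf v\|^2+\|Q\mathbf v\|^2.$$

Take $\mathbf v=\Sigma^{1/2}\mathbf w$. Then $Q\mathbf v=\Sigma^{-1/2}\mathbf u$, whose squared norm is at least $\|\mathbf u\|^2/\lambda_{\max}(\Sigma)$. ∎

### 4.4 Main result: The average error bound

**Theorem 4.3** (Durrant and Kabán [6, Theorem 4.8])**.** *In the setting of sections 2 and 3, put*

$$K=\frac{\lambda_{\max}(\hat\Sigma^{-1}\Sigma)}{\lambda_{\min}(\hat\Sigma^{-1}\Sigma)},\qquad g=\frac{4K}{(1+K)^2},\qquad \rho=g\cdot\frac{\|\hat\mu_1-\hat\mu_0\|^2}{d\,\lambda_{\max}(\Sigma)}.$$

*Then the estimated misclassification error, averaged over $R$, satisfies*

$$\mathrm E_R[\hat B_R]\leqslant\left(1+\frac\rho4\right)^{-k/2}. \tag{4.1}$$

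*Proof.* The matrix $\hat\Sigma^{-1}\Sigma$ is similar to $Q^{-1}$, so $K=b/a$ and $g=4ab/(a+b)^2$.

**Step 1: Fixed $R$.** Take $\mathbf w$ from (3.1) and put $\mathbf u=\hat\Sigma\mathbf w$. Then $R\mathbf u=R\Delta$, so $\mathbf u-\Delta$ is orthogonal to the row space of $R$, which contains $\mathbf w$. Hence

$$\mathbf w^T\mathbf u=\mathbf w^T\Delta\qquad\text{and}\qquad\|\mathbf u\|\geqslant\|P\mathbf u\|=\|P\Delta\|,$$

and lemma 4.2 gives

$$(a+b)\,\mathbf w^T\Delta\ \geqslant\ ab\,\mathbf w^T\Sigma\mathbf w+\frac{\|P\Delta\|^2}{\lambda_{\max}(\Sigma)}.$$

Squaring and using $(s+t)^2\geqslant4st$, we obtain

$$J_R\ \geqslant\ g\,\frac{\|P\Delta\|^2}{\lambda_{\max}(\Sigma)}=\rho\,d\,U,\qquad\text{where }U=\frac{\|P\Delta\|^2}{\|\Delta\|^2}. \tag{4.2}$$

**Step 2: Averaging.** The distribution of the row space of $R$ is invariant under orthogonal maps. So for each fixed $\mathbf z\in\mathbb R^d$, the variables $\|\mathbf z\|^2U$ and $\|P\mathbf z\|^2$ have the same distribution. Now draw $\mathbf z\sim\mathcal N(0,I_d)$ independently of $R$. Since $d=\mathrm E\|\mathbf z\|^2$, (4.2) and Jensen's inequality in $\mathbf z$ give

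$$\mathrm E_R\,e^{-J_R/8}\ \leqslant\ \mathrm E_R\,e^{-\rho dU/8}\ \leqslant\ \mathrm E_{R,\mathbf z}\,e^{-\rho\|\mathbf z\|^2U/8}\ =\ \mathrm E_{R,\mathbf z}\,e^{-\rho\|P\mathbf z\|^2/8}. \tag{4.3}$$

Given $R$, the variable $\|P\mathbf z\|^2$ is a sum of $k$ independent squared standard normals. The last expectation is therefore $(1+\rho/4)^{-k/2}$. ∎

#### 4.4.1 Comment: Sharpness

In (4.3) we may replace $s\mapsto e^{-s/8}$ by any nonnegative convex decreasing function. One such function is $s\mapsto\Phi(-\sqrt s/2)$, whose derivative $-e^{-s/8}/(4\sqrt{2\pi s})$ is negative and increasing. For the Gaussian queries of lemma 4.1, the same proof thus gives

$$\Pr\nolimits_{R,\mathbf x_q}[\hat h(R\mathbf x_q)\neq y]\ \leqslant\ \mathrm E\,\Phi\Big(-\tfrac12\sqrt{\rho\chi_k^2}\Big)=\Pr\Big[T_k>\tfrac12\sqrt{k\rho}\Big], \tag{4.4}$$

where $T_k$ has Student's $t$ distribution with $k$ degrees of freedom.

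Neither (4.1) nor (4.4) can be improved as a function of $k$ and $\rho$ alone. Indeed, if $\Sigma=\hat\Sigma=I$ then $\mathbf w=P\Delta$ and (4.2) is an equality. Moreover $dU$ is distributed as $\|P\mathbf z\|^2/(\|\mathbf z\|^2/d)$, which converges in distribution to $\chi^2_k$ as $d\to\infty$. With $k$ and $\rho$ fixed, both bounds are attained in the limit.

#### 4.4.2 Comment: The distribution of $R$

We used only that $R$ has rank $k$ and a uniformly distributed row space. The theorem therefore holds whether or not the rows are orthonormalised.

A remark in [6, section 4.4.1], outside the theorem, suggests that sub-Gaussian entries would also do. This fails in general. Take $k=1$, independent uniform entries $\pm1/\sqrt d$, and $\Delta=(c,c,0,\dots,0)^T$. With probability $1/2$ we have $R\Delta=0$ and the classifier is constant. With equal class priors its average error is then at least $1/4$, whereas the right side of (4.1) tends to zero as $c\to\infty$.

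### 4.5 The projection dimension $k$ and discussion

The logarithmic dependence on the number of classes follows by the union bound, as in [6].

**Corollary 4.4.** *Consider $m+1$ classes with distinct estimated means, equal model priors and queries as in lemma 4.1. Let $\rho_*$ be the least value of $\rho$ over pairs of classes, and let $\delta\in(0,1)$. The misclassification probability, averaged over $R$, is at most $\delta$ whenever*

$$k\geqslant\left(2+\frac8{\rho_*}\right)\log\frac m\delta.$$

*Proof.* A query is misclassified only if one of the $m$ other classes scores at least as highly as its own. By lemma 4.1, whose proof counts ties as errors, and theorem 4.3, this has probability at most $m(1+\rho_*/4)^{-k/2}$. Now use $\log(1+x)\geqslant x/(1+x)$ with $x=\rho_*/4$. ∎

Corollary 4.10 of [6] omits the summand 2, but some correction is necessary. Without it, $k=m=1$ would guarantee an error of at most $e^{-\rho/8}$. By section 4.4.1 the error can approach $\Pr[T_1>\sqrt\rho/2]$, which is of order $\rho^{-1/2}$ for large $\rho$.

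We now compare the two proofs of the theorem. Table 1 shows what becomes of each part of the original.

**Table 1: Steps in [6] and their replacements**

| In [6] | Here |
|---|---|
| Kantorovich inequality, quoted (Lemma 4.7) | $(q-a)(b-q)\geqslant0$ and $(s+t)^2\geqslant4st$ |
| Poincaré separation theorem, quoted (Lemma 4.5) | Not needed |
| Lower bound for $(R\Sigma R^T)^{-1}$ (Lemma 4.6) | The trivial bound for $\Sigma^{-1}$, and $\lVert\mathbf u\rVert\geqslant\lVert P\mathbf u\rVert$ |
| Monotonicity of $g$ (Lemma 4.9, step 1) | Not needed |
| Comparison of the extreme eigenvalues of $(R\hat\Sigma R^T)^{-1}R\Sigma R^T$ and $\hat\Sigma^{-1}\Sigma$ (Lemma 4.9, step 2) | The identity $R\mathbf u=R\Delta$ |
| $\chi^2$ moment generating function | The same, after Jensen's inequality |

The one addition, Jensen's inequality, supplies a step that the original argument also needs. In [6] the passage from (4.38) to (4.39) requires orthonormal rows, while the evaluation of (4.39) requires independent Gaussian entries, and no random matrix has both properties. For example, with $\Sigma=I$ and a single Gaussian row $\mathbf r^T$, the pointwise inequality used there reads $(\mathbf r^T\Delta)^2/\|\mathbf r\|^2\geqslant(\mathbf r^T\Delta)^2$, which fails when $\|\mathbf r\|>1$. Step 2 justifies the passage between the two kinds of matrix.

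Something of the strength of the Kantorovich inequality must remain in any proof, because the theorem implies it. Take $k=d$ and $\Sigma=I$, so that $\mathbf w=\hat\Sigma^{-1}\Delta$ is not random. Scale $\Delta$ by $\varepsilon\to0$ and compare the terms of order $\varepsilon^2$ in (4.1). The result is

$$(\Delta^T\hat\Sigma^{-1}\Delta)^2\geqslant g\,\|\Delta\|^2\,\Delta^T\hat\Sigma^{-2}\Delta,$$

which is the Kantorovich inequality for $\hat\Sigma$ at the arbitrary vector $\hat\Sigma^{-1/2}\Delta$. Our treatment of fixed $R$ adds only the identity $R\mathbf u=R\Delta$ and two norm comparisons to a standard short proof of that inequality.

### 4.6 An extension: Different class covariances

The vector $\mathbf w$ does not depend on $\Sigma$. If class $y$ has covariance $\Sigma_y$, we may therefore apply lemma 4.1 and theorem 4.3 to each class separately. The average estimated error is at most

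$$\sum_{y=0}^1\pi_y\,(1+\rho_y/4)^{-k/2},$$

where $\rho_y$ is $\rho$ computed with $\Sigma_y$ in place of $\Sigma$. This recovers the bound of [6, section 4.7.1].

## 5. CONCLUSIONS

We have proved the Durrant–Kabán bound for every $1\leqslant k\leqslant d$ and every pair of positive definite true and model covariances, with its original constants. Once the mean difference $\Delta$ is replaced by $\hat\Sigma\mathbf w$, covariance misspecification is handled by one quadratic inequality in the data space. The projection then enters only through the length $\|P\Delta\|$, and Jensen's inequality reduces the average to a Gaussian integral.

## 6. REFERENCES

[1] P. Bickel and E. Levina. Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli*, 10(6):989–1010, 2004.

[2] T.I. Cannings. Random projections: data perturbation for classification problems. arXiv:1911.10800, 2019.

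[3] S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 22(1):60–65, 2003.

[4] J.B. Diaz and F.T. Metcalf. Stronger forms of a class of inequalities of G. Pólya–G. Szegő, and L.V. Kantorovich. *Bull. Amer. Math. Soc.*, 69:415–418, 1963.

[5] R.J. Durrant. *Learning in High Dimensions with Projected Linear Discriminants*. PhD thesis, University of Birmingham, 2013.

[6] R.J. Durrant and A. Kabán. Compressed Fisher linear discriminant analysis: Classification of randomly projected data. In *Proc. KDD*, 2010.

[7] R.J. Durrant and A. Kabán. A bound on the performance of LDA in randomly projected data spaces. In *Proc. ICPR*, pages 4044–4047, 2010.

[8] R.J. Durrant and A. Kabán. A tight bound on the performance of Fisher's linear discriminant in randomly projected data spaces. *Pattern Recognition Letters*, 33(7):911–919, 2012.

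[9] A. Kabán. Non-asymptotic analysis of compressive Fisher discriminants in terms of the effective dimension. In *Proc. ACML*, pages 17–32, 2015.

[10] A. Kabán and R.J. Durrant. Dimension-adaptive bounds on compressive FLD classification. In *Proc. ALT*, LNAI 8139, pages 294–308, 2013.

[11] B.C. Rennie. An inequality which includes that of Kantorovich. *Amer. Math. Monthly*, 70:982, 1963.

[12] Y. Saad. *Iterative Methods for Sparse Linear Systems*. SIAM, 2nd edition, 2003.

[13] J.A. Tropp. A comparison principle for functions of a uniformly random subspace. *Probability Theory and Related Fields*, 153:759–769, 2012. arXiv:1102.0534.

## 7. APPENDIX

*Proof of lemma 4.1.* Put $\xi=(-1)^y\,\mathbf w^T(\mathbf x_q-\hat\mu_y)$ and note that

$$\mathbf w^T\Delta=(R\Delta)^T(R\hat\Sigma R^T)^{-1}R\Delta>0.$$

By (3.1), an error or a tie occurs exactly when $\xi\geqslant\mathbf w^T\Delta/2$. For a Gaussian query $\xi\sim\mathcal N(0,\mathbf w^T\Sigma\mathbf w)$, which gives the stated equality. For a Gaussian or sub-Gaussian query and any $t>0$, Markov's inequality applied to $e^{t\xi}$ gives

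$$\Pr[\xi\geqslant\mathbf w^T\Delta/2]\leqslant\exp\left(-\tfrac t2\,\mathbf w^T\Delta+\tfrac{t^2}2\,\mathbf w^T\Sigma\mathbf w\right).$$

At $t=\mathbf w^T\Delta/(2\,\mathbf w^T\Sigma\mathbf w)$ the right side equals $e^{-J_R/8}$. ∎
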